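\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\MC}{{\rm MC}}
\newcommand{\FC}{{\rm FC}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sph}{\widehat{\mathbb{C}}}
\newcommand{\Po}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{The balance between memory and forecasting\\ in linear recurrent networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memory and forecasting capacities of a linear recurrent network are shown to satisfy an exact identity. For any stationary input with square summable autocovariance, their difference is the sum, over the controllable eigenvalues of the network, of the Poisson integral of the normalized spectral density. A linear network therefore never forecasts more than it remembers, and its forecasting capacity obeys a sharp bound that is at most half of the known spectral one. For continuous spectral densities carried by finitely many bands, each capacity is then computed separately in terms of harmonic measure. The error is sublinear in the number of neurons, uniformly over all networks. Under mild regularity it is bounded by an explicit constant that depends only on the input. Within this class of inputs, the forecasting capacity can grow proportionally to the number of neurons if and only if the spectrum has a gap, and the optimal growth rate is determined.
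\end{abstract}

\section{Introduction}

The {\bfi memory capacity} $\MC$ of a recurrent network adds up, over all lags, the fraction of the variance of a past input that a linear readout recovers from the present state \cite{Jaeger}. The {\bfi forecasting capacity} $\FC$ is the same sum for future inputs \cite{Marzen,GGO}. Both are known for linear networks driven by white noise: $\FC=0$, and $\MC$ is the rank of the controllability matrix. The full rank case is due to Jaeger \cite{Jaeger}. The rank formula was proved by Gonon, Grigoryeva, and Ortega \cite{GGO} under spectral hypotheses that are removed in \cite{JeonKim}.

Much less is known for dependent inputs. Exponentially correlated signals are treated in \cite{Hermans,Goudarzi} and hidden Markov signals in \cite{Marzen}, where $\FC$ is also bounded by the performance of the Wiener filter. The general formulas in these works involve the inverse of a state covariance matrix, which hides the dependence on the network. It is known that the memory of a controllable network does not depend on its input weights \cite[Theorem A.1]{BGO}. For linear or nonlinear networks with $N$ neurons, \cite{GGO} bounds both capacities by $NM$, where $M$ is the maximum of the normalized spectral density. That paper argues informally that causality should typically favor memory over forecasting, and it shows numerically that the rank formula fails for correlated inputs.

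This leads to the question studied here: {\it can a linear network forecast more than it remembers, and what determines the difference?} Our first theorem answers it with an identity. If the input has unit variance and square summable autocovariance $\gamma$, and the network is controllable with connectivity matrix $A$, then
\begin{equation}\label{intro}
\MC-\FC=N+2\sum_{h=1}^\infty\gamma(h)\tr(A^h)>0.
\end{equation}
Thus it is for the difference of the capacities that the rank formula has an exact extension. Our second theorem determines the two capacities separately when the spectrum consists of finitely many bands on the unit circle. It has a simple description. Start a planar Brownian motion at each eigenvalue of $A$, stop it when it hits a band, and record the spectral density at that point. {\it In expectation, the hits from inside the circle add up to the memory capacity and the hits from outside add up to the forecasting capacity.} For regular densities, the error is bounded independently of the network and of its size.

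The tools come from function theory. The identity uses the conjugation of a model space, a standard device in the study of truncated Toeplitz operators \cite{Sarason,GMR}. Sums of Poisson integrals also appear in B\"ottcher's formula for the determinants of these operators \cite{Bottcher}. The second theorem descends from the work of Rosenblatt \cite{Rosenblatt} on prediction with a spectral gap and of Widom \cite{Widom} on extremal polynomials. Harmonic measure is well known to describe limiting zero distributions of extremal polynomials and rational functions \cite{StahlTotik,ELY1,ELY2}. In \cite{ELY1,ELY2} the poles have a limiting distribution and stay away from the support. Optimizing over networks requires an estimate that holds for every pole configuration, and we prove one here. We are not aware of an earlier appearance of \eqref{intro}, of the inequality $\FC<\MC$, or of the harmonic measure formulas for the capacities.

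The material is arranged in the following way.
\begin{itemize}
\item Section \ref{setup} fixes the setting and rewrites the capacities in the frequency domain.
\item Section \ref{difference} contains the identity (Theorem \ref{balance}) and the sharp forecasting bound that follows from it. An example shows that one nonlinear neuron can reverse the inequality.
\item Section \ref{bands} computes each capacity (Theorem \ref{law}), identifies the asymptotically best forecasters (Corollary \ref{design}), and works out two examples.
\item Section \ref{conclusions} discusses the scope of the results. The proofs are collected in Section \ref{appendices}.
\end{itemize}

\section{Linear recurrent networks with stationary inputs}\label{setup}

The input $(Z_t)_{t\in\mathbb{Z}}$ is a real second-order stationary process with autocovariance $\gamma$. Centering and rescaling it does not affect the capacities, so we take ${\rm E}[Z_t]=0$ and $\gamma(0)=1$. A {\bfi linear network} with $N$ neurons is the state equation
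\[
\mathbf{X}_t=A\mathbf{X}_{t-1}+\mathbf{C}Z_t,
\]
where $A$ is a real $N\times N$ matrix with spectral radius less than one and $\mathbf{C}\in\mathbb{R}^N$ is non-zero. Its stationary solution is $\mathbf{X}_t=\sum_{k\ge0}A^k\mathbf{C}Z_{t-k}$. As in \cite{GGO}, the capacities are
\[
\MC:=\sum_{k\ge0}c_k,\qquad \FC:=\sum_{k<0}c_k,\qquad
c_k:=1-\min_{\mathbf{W}\in\mathbb{R}^N,\,w_0\in\mathbb{R}}{\rm E}\big[(Z_{-k}-\mathbf{W}^\top\mathbf{X}_0-w_0)^2\big].
\]

\paragraph{Controllable eigenvalues.} Let $n$ be the rank of the controllability matrix $(\mathbf{C}|A\mathbf{C}|\cdots|A^{N-1}\mathbf{C})$. Its column space is invariant under $A$, and $A_c$ denotes the restriction of $A$ to it. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_c$, listed with algebraic multiplicity, are the {\bfi controllable eigenvalues}. They lie in the open unit disc $\D$. We assume neither controllability nor diagonalizability. Companion matrices show that every list of $N$ points of $\D$ that is invariant under complex conjugation occurs for some network with $N$ neurons. A change of basis then enforces the condition $\sigma_{\max}(A)<1$ of \cite{GGO} without altering the capacities.

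\paragraph{The frequency domain.} Let $m$ be the uniform probability measure on the unit circle $\T$. If $\gamma\in\ell^2$, the {\bfi normalized spectral density}
\[
s(z):=\sum_{h\in\mathbb{Z}}\gamma(h)z^h,\qquad z\in\T,
\]
belongs to $L^2(m)$. It is $2\pi$ times the usual spectral density, it satisfies $s(\bar z)=s(z)$, and $\mu:=s\,m$ is a probability measure. Norms and inner products in $L^2(\mu)$ carry the subscript $\mu$, and those in $L^2(m)$ carry none. We write $\Pi_+$ and $\Pi_-$ for the orthogonal projections of $L^2(m)$ onto $H^2:=\overline{\rm span}\{z^k:k\ge0\}$ and $H^2_-:=\overline{\rm span}\{z^k:k<0\}$. The {\bfi Poisson integral} of $f\in L^1(m)$ is
\[
\Po[f](\lambda):=\int_\T\frac{1-|\lambda|^2}{|z-\lambda|^2}f(z)\,dm(z),\qquad\lambda\in\D.
\]
The network enters only through the $n$-dimensional complex space
\[
V:=\{p/q:\ p\text{ is a polynomial of degree less than }n\},\qquad q(z):=\prod_{j=1}^n(1-\bar\lambda_jz).
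\]

\begin{lemma}\label{spectral}
\begin{description}
\item[(i)] The transfer functions $\mathbf{W}^\top(I-zA)^{-1}\mathbf{C}$, $\mathbf{W}\in\mathbb{R}^N$, are exactly the elements $p/q$ of $V$ for which $p$ has real coefficients.
\item[(ii)] Suppose that $\gamma\in\ell^2$. Let $P$ be the orthogonal projection of $L^2(\mu)$ onto $V$ and let $e_1,\dots,e_n$ be any $\mu$-orthonormal basis of $V$. Then $c_k=\|Pz^k\|_\mu^2$ and
\begin{equation}\label{fourier}
\MC=\sum_{i=1}^n\|\Pi_+(se_i)\|^2,\qquad\FC=\sum_{i=1}^n\|\Pi_-(se_i)\|^2.
\end{equation}
In particular, the measure $\sigma:=\sum_i|e_i|^2\mu$, which has mass $n$, satisfies
\begin{equation}\label{total}
\MC+\FC=\int s\,d\sigma<\infty.
\end{equation}
\end{description}
\end{lemma}

\section{The difference between the memory and forecasting capacities}\label{difference}

The first main result covers all linear networks and all second-order stationary inputs.

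\begin{theorem}[Balance identity]\label{balance}
\begin{description}
\item[(i)] If $\gamma\notin\ell^2$, then $\MC=\FC=\infty$.
\item[(ii)] If $\gamma\in\ell^2$, then both capacities are finite and
\begin{equation}\label{identity}
\MC-\FC=\sum_{j=1}^n\Po[s](\lambda_j)=n+2\sum_{h=1}^\infty\gamma(h)\tr(A_c^h).
\end{equation}
In particular, $\FC<\MC$.
\end{description}
\end{theorem}

The mechanism is easiest to see for a delay line, whose state is $(Z_0,\dots,Z_{1-n})$. It recalls these $n$ inputs perfectly. Since $\gamma$ is even, it estimates the inputs before this window exactly as well as those after it, so $\MC-\FC=n$. A general network has no window, but the proof shows that it still has a time reversal symmetry.

For white noise, $\FC=0$ and \eqref{identity} is the rank formula. For a controllable cycle reservoir \cite{Rodan}, in which $A$ is $\rho$ times a cyclic permutation, the right-hand side is $N+2N\sum_{l\ge1}\gamma(lN)\rho^{lN}$. Hence, for fixed $\rho$, the memory that input correlations add to such a network equals its forecasting capacity, up to a term that is exponentially small in $N$.

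\begin{corollary}\label{sharp}
Suppose that $0\le a\le s\le b<\infty$ almost everywhere. Then
\begin{equation}\label{bound}
\FC\le\frac n2\big(\sqrt b-\sqrt a\big)^2.
\end{equation}
If $s$ takes exactly the two values $a<b$, each on a set of positive measure, and $N$ is even, then the supremum of $\FC$ over linear networks with $N$ neurons equals $N(\sqrt b-\sqrt a)^2/2$.
\end{corollary}

The bound in \cite{GGO} is $Nb$. For linear networks, \eqref{bound} improves it by a factor of at least two and gives the correct value zero for white noise.

\begin{remark}\normalfont
Linearity is essential. Let $Z_t\in\{-1,1\}$ be the stationary symmetric Markov chain with ${\rm E}[Z_t\mid Z_{t-1}]=\phi Z_{t-1}$, $0<\phi<1$. Consider the single neuron
\[
X_t=Z_t-\phi\,{\rm sat}\big(X_{t-1}/(1-\phi)\big),\qquad{\rm sat}(x):=\max\{-1,\min\{1,x\}\}.
\]
Every solution satisfies $Z_tX_t\ge1-\phi$ for all $t$, so the unique solution is the innovation $X_t=Z_t-\phi Z_{t-1}$. Its variance is $1-\phi^2$, and ${\rm Cov}(X_0,Z_h)$ equals $\phi^h(1-\phi^2)$ for $h\ge0$ and zero for $h<0$. Hence $\MC=1-\phi^2$ and $\FC=\phi^2$, and the ratio $\FC/\MC$ can be arbitrarily large.
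\end{remark}

\section{The memory and forecasting capacities for finite-band inputs}\label{bands}

Since the difference of the capacities is known, it remains to compute their sum. We do this for a class of inputs that includes all ARMA processes, as well as their images under ideal band-pass and band-stop filters.

\begin{definition}
A {\bfi band set} is either $\T$ or a non-empty finite union of disjoint non-degenerate closed arcs of $\T$. The input is {\bfi finite-band} if $\gamma\in\ell^2$ and there is a band set $E$ such that $s$ vanishes off $E$, its restriction to $E$ is continuous, and $s>0$ almost everywhere on $E$. The components of $\T\setminus E$ are the {\bfi gaps}. We put $M:=\max_Es$.
\end{definition}

\subsection{The harmonic measure formulas}

We recall some classical potential theory \cite{Ransford,Widom}. The complement of a band set $E$ in the Riemann sphere $\Sph$ is regular for the Dirichlet problem. Let $\omega^E_w$ be its harmonic measure seen from $w$, and let $g_E(z,w)$ be its Green function, extended by zero to $E$. If $E=\T$, then $g_E(z,w)=0$ for points on opposite sides of the circle. Reflection in $\T$ gives $\omega^E_{1/\bar w}=\omega^E_w$, where $1/0=\infty$. The equilibrium measure $\omega_0^E$ has a density $\varrho_E$ with respect to $m$. This density is at least one on $E$ and is bounded except for inverse square root singularities at the endpoints of the arcs. We can therefore define
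\[
\eta(E):=\int\log\varrho_E\,d\omega_0^E<\infty,\qquad
\kappa(E):=\int\log\frac{\varrho_E}{s}\,d\omega_0^E\in[0,\infty].
\]
Finiteness of the relative entropy $\kappa(E)$ is the Szeg\H{o} condition on $E$.

For a finite-band input, let $u(w):=\int s\,d\omega^E_w$ be the continuous function on $\Sph$ that equals $s$ on $E$ and is harmonic elsewhere. On $\D$ we set
\begin{equation}\label{upm}
u_+:=\tfrac12\big(u+\Po[s]\big),\qquad
u_-:=\tfrac12\big(u-\Po[s]\big)=\tfrac12\Po\big[u\mathbf{1}_{\T\setminus E}\big].
\end{equation}
The last equality holds because $u=\Po[u|_\T]$ in $\D$. These are the Brownian expectations mentioned in the introduction. Indeed, a path that first meets $\T$ on $E$ arrives from inside. A path that first meets $\T$ in a gap goes on to hit the two sides of $E$ with the same law, by reflection symmetry. The proofs do not use this interpretation.

\begin{theorem}\label{law}
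For a finite-band input and any linear network,
\begin{equation}\label{formulas}
\MC=\sum_{j=1}^nu_+(\lambda_j)+\Err,\qquad\FC=\sum_{j=1}^nu_-(\lambda_j)+\Err,
\end{equation}
with a common remainder that has the following properties.
\begin{description}
\item[(i)] For every $\beta>0$ there is a constant $K$, depending only on $\beta$ and $s$, such that $|\Err|\le\beta n+K$ for all linear networks.
\item[(ii)] Suppose that $\kappa(E)<\infty$ and that $s$ agrees on $E$ with a function $f(z)=\sum_{k\in\mathbb{Z}}f_kz^k$ such that $[f]:=\sum_k|k||f_k|<\infty$. Then, for all linear networks of all sizes,
\begin{equation}\label{explicit}
|\Err|\le\tfrac12\big(3+3\kappa(E)+2\log M\big)\,[f].
\end{equation}
\end{description}
\end{theorem}

Part {\bf (ii)} applies whenever $s$ is $C^2$ on $E$ and has only finitely many zeros there, all of finite order. The eigenvalues may be repeated and may lie arbitrarily close to the bands. If $s$ is constant on $E$, then $[f]=0$ and the formulas are exact:
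\[
\MC=\sum_{j=1}^n\frac{1+\Po[\mathbf{1}_E](\lambda_j)}{2m(E)},\qquad
\FC=\sum_{j=1}^n\frac{1-\Po[\mathbf{1}_E](\lambda_j)}{2m(E)}.
\]
Continuity cannot be dropped from part {\bf (i)}. A two-valued positive density has $E=\T$ and $u_-=0$, yet by Corollary \ref{sharp} its forecasting capacity can be proportional to $N$.

The theorem follows from a comparison between the measure $\sigma$ in \eqref{total} and the harmonic measures of the eigenvalues.

\begin{proposition}\label{moments}
Consider a finite-band input and a linear network, and put $\nu:=\sum_j\omega^E_{\lambda_j}$. Let $E'\subset E$ be a band set with $\kappa(E')<\infty$, and let $\delta:=\max_{z\in E}g_{E'}(z,0)$. Then, for all $k\in\mathbb{Z}$,
\begin{equation}\label{momentbound}
\left|\int z^k\,d(\sigma-\nu)\right|\le|k|\big(3+2\kappa(E')+\eta(E)+\log M+4n\delta\big).
\end{equation}
\end{proposition}

\subsection{Optimal and isotropic networks}

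Because Theorem \ref{law} is uniform in the network, optimizing $\FC$ reduces, to leading order, to maximizing one function of one variable.

\begin{corollary}\label{design}
Consider a finite-band input. Let $u_*:=\sup_{\T\setminus E}u$, with $u_*:=0$ if $E=\T$.
\begin{description}
\item[(i)] The supremum of $\FC$ over linear networks with $N$ neurons is $Nu_*/2+o(N)$. The remainder is $O(1)$ under the hypotheses of Theorem \ref{law}{\bf (ii)}. Moreover, $u_*>0$ if and only if there is a gap.
\item[(ii)] Suppose that there is a gap, and let $\Lambda$ be the set of points in the closure of $\T\setminus E$ at which $u=u_*$. If a sequence of networks satisfies $N\to\infty$ and $\FC/N\to u_*/2$, then all but $o(N)$ of the eigenvalues of $A$ lie in any given neighborhood of $\Lambda$.
\item[(iii)] If $n\to\infty$ and the empirical distribution of the controllable eigenvalues converges weakly to a rotation invariant measure, then
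\[
\frac{\MC}{n}\to\frac{u(0)+1}{2},\qquad\frac{\FC}{n}\to\frac{u(0)-1}{2}.
\]
\end{description}
\end{corollary}

When $\gamma$ is absolutely summable, $s$ is continuous on all of $\T$, so $u$ vanishes at the band edges and $\Lambda$ lies inside the gaps. In that case {\it the best forecasters are tuned to frequencies at which the input has no power}. Part {\bf (iii)} covers controllable delay lines, cycle reservoirs, and matrices that obey the circular law. All of them have the same capacities per neuron in the limit, whatever their spectral radius in $[0,1)$.

\subsection{Two illustrations}\label{examples}

The computations for this subsection are in Section \ref{computations}.

\paragraph{Autoregressive inputs.} Let $\gamma(h)=\phi^{|h|}$ with $|\phi|<1$, and put $\Delta:=\det A_c$. Then
\begin{equation}\label{ar}
\FC=\frac{\phi^2(1-\Delta^2)}{(1-\phi^2)(1-\phi^2\Delta^2)},\qquad
\MC=\FC+\sum_{j=1}^n\frac{1+\phi\lambda_j}{1-\phi\lambda_j}.
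\end{equation}
For $n=1$ these agree with the one-neuron formulas in \cite{Marzen}. In general, they give in closed form the quantities simulated in the AR(1) experiment of \cite{GGO}, where memory was seen to increase with $\phi$. The derivative of $\MC$ at $\phi=0$ is $2\tr A_c$, so weak positive correlation actually reduces the memory of every network with $\tr A_c<0$.

\paragraph{A low-pass input.} Let $s(e^{i\theta})=\pi\max\{\cos\theta,0\}$, so that $E$ is a half circle. The bound in \cite{GGO} is $\pi N$ for both capacities. Here $u(0)=\pi/2$, $u_*=u(-1)=\pi(\sqrt2-1)$, and \eqref{explicit} gives $|\Err|<14$. For a delay line of any length $N$, the capacities $\MC$ and $\FC$ are therefore within $14$ of
\[
\frac{\pi+2}{4}N\approx1.285\,N\qquad\text{and}\qquad\frac{\pi-2}{4}N\approx0.285\,N,
\]
respectively. Moving all the eigenvalues toward $-1$, the middle of the gap, raises the forecasting capacity per neuron to its asymptotically optimal value $\pi(\sqrt2-1)/2\approx0.651$.

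\section{Conclusions}\label{conclusions}

With white noise input, each controllable eigenvalue of a linear network contributes one unit of memory and no forecasting. With dependent input, it contributes exactly $\Po[s](\lambda)$ to the excess of memory over forecasting. For finite-band inputs it contributes $u_+(\lambda)$ and $u_-(\lambda)$ to the two capacities, up to a total error that is controlled uniformly in the network.

These results concern scalar inputs, noiseless states, and unregularized population readouts. Numerical estimates can fall well short of population capacities because of ill-conditioning, as already happens for white noise \cite{BGO}. Linear growth of $\FC$ is also sensitive to input noise. If $s$ is continuous on $\T$, adding any amount of uncorrelated white noise closes the gaps, and Corollary \ref{design} then gives $\FC=o(N)$. We have not studied the crossover between the two regimes.

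\section{Appendices}\label{appendices}

\subsection{Proof of Lemma \ref{spectral}}

\noindent{\bf (i)} We have $(I-zA)^{-1}\mathbf{C}=(I-zA_c)^{-1}\mathbf{C}$. Since $A_c$ is real, $\det(I-zA_c)=q(z)$. By Cramer's rule, each transfer function has the form $p/q$ with $p$ real of degree less than $n$. The kernel of the map
\[
\mathbf{W}\mapsto\mathbf{W}^\top(I-zA)^{-1}\mathbf{C}=\sum_{k\ge0}z^k\,\mathbf{W}^\top A^k\mathbf{C}
\]
is the orthogonal complement of the column space of the controllability matrix. Its range thus has dimension $n$ and contains every such $p/q$.

\medskip

\noindent{\bf (ii)} The assignment $Z_{-k}\mapsto z^k$ extends to an isometry from the closed complex span of the inputs into $L^2(\mu)$. It sends $\mathbf{W}^\top\mathbf{X}_0$ to its transfer function. All variables are real and centered, so neither an intercept nor complex weights improve the regression. Hence, by part {\bf (i)},
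\[
c_k=\|Pz^k\|^2_\mu=\sum_{i=1}^n\left|\int se_i\,\bar z^k\,dm\right|^2.
\]
Each $e_i$ is bounded on $\T$, so $se_i\in L^2(m)$. Parseval's identity gives \eqref{fourier} and \eqref{total}. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{balance}}

\noindent{\bf (i)} Write $q(z)=\sum_{l=0}^nq_lz^l$. By Lemma \ref{spectral}{\bf (i)}, some readout $Y_t=\mathbf{W}^\top\mathbf{X}_t$ has transfer function $1/q$, so that $Z_0=\sum_lq_lY_{-l}$. With $y_k:={\rm Cov}(Y_0,Z_{-k})$, we obtain
\[
\gamma(k)=\sum_{l=0}^nq_ly_{k-l},\qquad y_k^2\le{\rm Var}(Y_0)\,c_k.
\]
If either capacity is finite, then $\gamma$ is square summable on a half line. As $\gamma$ is even, it then belongs to $\ell^2$.

\medskip

\noindent{\bf (ii)} Finiteness is part of \eqref{total}. Consider the Blaschke product
\[
B(z):=\prod_{j=1}^n\frac{z-\lambda_j}{1-\bar\lambda_jz},
\]
which equals $z^n\bar q/q$ on $\T$. We use two standard facts about finite-dimensional model spaces \cite{GMR}. First, $V=H^2\ominus BH^2$, so that
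\begin{equation}\label{split}
L^2(m)=H^2_-\oplus V\oplus BH^2.
\end{equation}
Second, the Takenaka--Malmquist functions
\[
v_j(z):=\frac{\sqrt{1-|\lambda_j|^2}}{1-\bar\lambda_jz}\prod_{l<j}\frac{z-\lambda_l}{1-\bar\lambda_lz},\qquad j=1,\dots,n,
\]
form an $m$-orthonormal basis of $V$. Let $\Pi_V$ and $\Pi_B$ be the projections onto the last two summands of \eqref{split}.

The time reversal is the map $Jv:=B\bar z\bar v$. It is an antilinear isometric involution of both $L^2(m)$ and $L^2(\mu)$, and it commutes with multiplication by the real function $s$. Since $Jz^{-k}=Bz^{k-1}$, it exchanges $H^2_-$ and $BH^2$, and so $\|\Pi_Bv\|=\|\Pi_-Jv\|$ for all $v\in L^2(m)$. Since $J(p/q)=z^{n-1}\bar p/q$ on $\T$, it preserves $V$. Thus $Je_1,\dots,Je_n$ is another $\mu$-orthonormal basis of $V$, and \eqref{fourier} for this basis gives
\[
\sum_i\|\Pi_B(se_i)\|^2=\sum_i\|\Pi_-(sJe_i)\|^2=\FC.
\]
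As $\Pi_+=\Pi_V+\Pi_B$, it follows that
\[
\MC-\FC=\sum_i\|Se_i\|^2,\qquad\text{where}\quad S:V\to V,\quad Sv:=\Pi_V(sv).
\]
We have $\langle Sv,v'\rangle=\langle v,v'\rangle_\mu$ on $V$. Hence $S$ is positive definite and the functions $S^{1/2}e_i$ form an $m$-orthonormal basis of $V$. Computing traces in that basis yields
\begin{equation}\label{traces}
\MC-\FC=\tr S,\qquad\sum_i\|e_i\|^2=\tr S^{-1}.
\end{equation}
On $\T$, the function $|v_j|^2$ is the Poisson kernel at $\lambda_j$. Therefore
\[
\tr S=\sum_j\int s|v_j|^2dm=\sum_j\Po[s](\lambda_j)>0.
\]
Finally, $\Po[s](\lambda)=1+2\,{\rm Re}\sum_{h\ge1}\gamma(h)\lambda^h$, and $\sum_j\lambda_j^h=\tr(A_c^h)$ is real. \quad$\blacksquare$

\subsection{Proof of Corollary \ref{sharp}}

As in the usual proof of the Kantorovich inequality, we start from $s^2\le(a+b)s-ab$. Multiply by $\sum_i|e_i|^2$ and integrate against $m$. By \eqref{total} and \eqref{traces}, this gives $\MC+\FC\le(a+b)n-ab\tr S^{-1}$, and hence
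\begin{equation}\label{kant}
2\,\FC\le\tr\big((a+b)I-S-abS^{-1}\big).
\end{equation}
Since $\ell+ab/\ell\ge2\sqrt{ab}$ for every $\ell>0$, the bound \eqref{bound} follows.

If $s$ is two-valued, then \eqref{kant} is an equality. Fix $\ell\in(a,b)$. By Fatou's theorem and the symmetry of $s$, there are angles $\theta_a,\theta_b\in(0,\pi)$ at which $\Po[s]$ has radial limits $a$ and $b$. For each $\rho$ close to one, the intermediate value theorem gives a point $\lambda(\rho)$ of modulus $\rho$, with argument between $\theta_a$ and $\theta_b$, such that $\Po[s]$ equals $\ell$ at $\lambda(\rho)$. It then also equals $\ell$ at $\overline{\lambda(\rho)}$.

The functions $k_\lambda(z):=\sqrt{1-|\lambda|^2}/(1-\bar\lambda z)$ satisfy $\|k_\lambda\|=1$ and $\|k_\lambda\|_\mu^2=\Po[s](\lambda)$. They tend to zero in $L^1(m)$ as $|\lambda|\to1$, so $\int|k_\lambda k_{\lambda'}|\,dm\to0$ for each fixed $\lambda'$. Also, $\int|k_{\lambda(\rho)}k_{\overline{\lambda(\rho)}}|\,dm\to0$ as $\rho\to1$, because on each of the upper and lower half circles one factor tends to zero uniformly.

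Choose $\rho_1<\dots<\rho_{N/2}$ successively close enough to one, and take a controllable network whose eigenvalues are the $\lambda(\rho_j)$ and their conjugates. The corresponding functions $k_\lambda$ form a basis of $V$. Their Gram matrices in $L^2(m)$ and $L^2(\mu)$ are as close as we wish to $I$ and $\ell I$, so all the eigenvalues of $S$ are as close as we wish to $\ell$. The supremum of $\FC$ is therefore at least $N(a+b-\ell-ab/\ell)/2$. Let $\ell\downarrow\sqrt{ab}$. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{moments}}

We compare both $\sigma$ and $\nu$ with the zeros of the one-step prediction error filter of the network. Write $\eta:=\eta(E)$ and
\[
G(w):=\sum_{j=1}^ng_E(w,1/\bar\lambda_j),\qquad G'(w):=\sum_{j=1}^ng_{E'}(w,1/\bar\lambda_j).
\]
Both functions are harmonic in $\D$. The prime does not denote a derivative.

\paragraph{Step 1: the prediction error filter.} Let $U$ be multiplication by $z$ on $L^2(\mu)$ and let $T:=PUP$. Let $\Phi$ be the monic polynomial of degree $n$ for which $\Phi/q$ is $\mu$-orthogonal to $V$. If $p/q\in V$ and $p_{n-1}$ is the coefficient of $z^{n-1}$ in $p$, then
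\[
T(p/q)=(zp-p_{n-1}\Phi)/q,\qquad(I-P)U(p/q)=p_{n-1}\Phi/q.
\]
The first formula says that $T|_V$ is represented by the companion matrix of $\Phi$. Its eigenvalues are thus the zeros $\zeta_1,\dots,\zeta_n$ of $\Phi$, and $|\zeta_j|\le1$ because $T$ is a contraction. The second formula says that $(I-P)UP$ has rank one. Each term of the telescoping sum
\[
PU^kP-T^k=\sum_{l=1}^{k-1}PU^{k-l}(I-P)UP\,T^{l-1}
\]
has rank and norm at most one. Since $\tr(PU^kP)=\int z^kd\sigma$, we get
\begin{equation}\label{simon}
\Big|\int z^kd\sigma-\sum_j\zeta_j^k\Big|\le k,\qquad k\ge1.
\end{equation}
This comparison is the one used by Simon \cite{Simon} for orthogonal polynomials.

Now define
\[
r(z):=\frac{\prod_{j}(1-\bar\zeta_jz)}{q(z)},\qquad\varepsilon:=\|r\|_\mu>0.
\]
The function $r$ has no zeros or poles in $\D$. Since $r(0)=1$, we have $r-1\in zV$. On $\T$ we have $r=z^n\bar\Phi/q$, so
\[
\langle z^k/q,r\rangle_\mu=\langle\Phi/q,z^{n-k}/q\rangle_\mu=0,\qquad1\le k\le n.
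\]
Thus $r$ is the residual of the projection of $1$ onto $zV$, and $\varepsilon^2=\langle1,r\rangle_\mu=1-c_{-1}$.

\paragraph{Step 2: an upper bound for the prediction error.} We prove that
\begin{equation}\label{widom}
\log\varepsilon+G(0)\le\tfrac12(\eta+\log M).
\end{equation}
Let $\mathcal{L}$ be the space of functions $\xi\in L^2(m)$ that vanish off $E$ and satisfy $\int\xi zv\,dm=0$ for all $v\in V$. By Step 1, the function $\xi=\bar rs$ belongs to $\mathcal{L}$, with $\int\xi\,dm=\varepsilon^2$ and $\|\xi\|\le\sqrt M\varepsilon$. It is therefore enough to show that
\begin{equation}\label{dual}
\Big|\int\xi\,dm\Big|\le e^{\eta/2-G(0)}\|\xi\|,\qquad\xi\in\mathcal{L}.
\end{equation}
If $E=\T$, then $\eta=G(0)=0$ and this is the Cauchy--Schwarz inequality. Suppose that $E\ne\T$. A dense subspace of a Banach space meets each closed subspace of finite codimension in a dense subset of the latter. Applying this in $L^2(E,m)$, we may assume that $\xi$ is smooth and supported in the interior of $E$ relative to $\T$. We may also assume that $\int\xi\,dm\neq0$.

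The Cauchy integral
\[
h(w):=\int\frac{z\,\xi(z)}{z-w}\,dm(z)
\]
is holomorphic on $\Sph\setminus E$, and $h(0)=\int\xi\,dm$. In terms of the Fourier coefficients $\xi_k$, it equals $\sum_{k\ge0}\xi_kw^k$ for $|w|<1$ and $-\sum_{k<0}\xi_kw^k$ for $|w|>1$. It is therefore bounded, with continuous boundary values $\Pi_+\xi$ from inside and $-\Pi_-\xi$ from outside.

Let $\lambda$ be a controllable eigenvalue of multiplicity $d$. If $\lambda\ne0$, then $(z-1/\bar\lambda)^{-l}\in V$ for $1\le l\le d$, so $h$ vanishes to order at least $d$ at $1/\bar\lambda$. If $\lambda=0$, then $1,\dots,z^{d-1}\in V$, so $\xi_{-1}=\dots=\xi_{-d}=0$ and the same conclusion holds at $\infty$. Hence $\log|h|+G$ extends to a subharmonic function on $\Sph\setminus E$ that is bounded above.

For $t>0$, put $\Theta:=|\Pi_+\xi|^2+|\Pi_-\xi|^2+t$, a positive continuous function on $\T$. The upper limit of $\log|h|+G$ at each point of $E$ is at most $\frac12\log\Theta$. The maximum principle and Jensen's inequality give
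\[
2\log|h(0)|+2G(0)\le\int\log\Theta\,d\omega^E_0=\eta+\int\log\frac{\Theta}{\varrho_E}\,d\omega_0^E\le\eta+\log\int_E\Theta\,dm.
\]
The last integral is at most $\|\xi\|^2+t$. Letting $t\downarrow0$ proves \eqref{dual}.

\paragraph{Step 3: a harmonic function with bounded coefficients.} Consider the harmonic function on $\D$ given by
\[
D(w):=\log\frac{|r(w)|}{\varepsilon}-G(w)=D(0)+{\rm Re}\sum_{k\ge1}D_kw^k.
\]
By \eqref{widom}, $-D(0)\le\frac12(\eta+\log M)$. We now find a non-negative harmonic majorant of $D$.

Counted with multiplicity, the poles of $r$ on $\Sph$ are among the points $1/\bar\lambda_j$. Hence $\log|r/\varepsilon|-G'$ is subharmonic and bounded above on $\Sph\setminus E'$. By the maximum principle,
\[
\log\frac{|r(w)|}{\varepsilon}-G'(w)\le H_0(w):=\frac12\int\log\Big(1+\frac{|r|^2}{\varepsilon^2}\Big)d\omega_w^{E'},\qquad w\in\D.
\]
Jensen's inequality gives
\[
2H_0(0)=\kappa(E')+\int\log\frac{(1+|r|^2/\varepsilon^2)s}{\varrho_{E'}}\,d\omega_0^{E'}\le\kappa(E')+\log\int_{E'}\Big(1+\frac{|r|^2}{\varepsilon^2}\Big)d\mu\le\kappa(E')+\log2.
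\]
Since $E'\subset E$, we have $G'\ge G$. The function $g_{E'}(\cdot,0)-g_E(\cdot,0)$ is harmonic on $\Sph\setminus E$, with boundary values at most $\delta$. The maximum principle and the symmetry of the Green function give $G'(0)-G(0)\le n\delta$. Consequently $H:=H_0+G'-G$ is harmonic on $\D$ and satisfies
\[
H\ge0,\qquad H\ge D,\qquad2H(0)\le\kappa(E')+\log2+2n\delta.
\]
By the Herglotz representation, a non-negative harmonic function $F(0)+{\rm Re}\sum_{k\ge1}F_kw^k$ on $\D$ has $|F_k|\le2F(0)$. Applying this to $H$ and to $H-D$, we obtain
\begin{equation}\label{coeff}
|D_k|\le4H(0)-2D(0)\le2\log2+2\kappa(E')+4n\delta+\eta+\log M.
\end{equation}

\paragraph{Step 4: identification of the coefficients.} Fix $w\in\D$. The function
\[
y\mapsto g_E(w,y)-g_E(0,y)+\log|1-w/y|
\]
is harmonic on $\Sph\setminus E$, because its singularities at $0$ and $w$ cancel. Its boundary value at $z\in E$ is $\log|1-w\bar z|$. Evaluate it at $y=1/\bar\lambda_j$, use $\omega^E_{1/\bar\lambda_j}=\omega^E_{\lambda_j}$, and sum over $j$. This yields
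\[
G(w)-G(0)+\log|q(w)|=\int\log|1-w\bar z|\,d\nu(z).
\]
By the definitions of $D$ and $r$,
\[
D(w)-D(0)=\sum_j\log|1-w\bar\zeta_j|-\int\log|1-w\bar z|\,d\nu(z).
\]
Expanding the logarithms shows that $k\overline{D_k}=\int z^kd\nu-\sum_j\zeta_j^k$. Together with \eqref{simon}, \eqref{coeff}, and $1+2\log2<3$, this proves \eqref{momentbound} for $k\ge1$. Negative $k$ follow by conjugation. The case $k=0$ holds because both measures have mass $n$. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{law}}

Since $u_+-u_-=\Po[s]$, Theorem \ref{balance} shows that the two remainders in \eqref{formulas} coincide. Adding the two formulas and using \eqref{total} gives
\begin{equation}\label{err}
2\,\Err=\int s\,d(\sigma-\nu).
\end{equation}
Both measures are carried by $E$.

\medskip

\noindent{\bf (i)} We first show that $\delta$ in Proposition \ref{moments} can be made arbitrarily small. The set of interior points of $E$ at which $s>0$ is open in $\T$ and has full measure in $E$. Write it as an increasing union of band sets $E_l$. The density $s$ has a positive minimum on each $E_l$, so $\kappa(E_l)<\infty$.

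The functions $g_l:=g_{E_l}(\cdot,0)$ are continuous and subharmonic on $\Sph\setminus\{0\}$. They decrease to a subharmonic function $g_*\ge0$ that is bounded on $\T$ and vanishes almost everywhere on $E$. The functions $g_l(w)+\log|w|$ inside the circle and $g_l(w)$ outside it are Poisson integrals of $g_l|_\T$. By dominated convergence, the same holds for $g_*$. Hence $g_*(w)\to0$ when $w\notin\T$ tends to an interior point of $E$, and the submean inequality shows that $g_*$ vanishes at every such point. An arc is non-thin at its endpoints \cite[Theorem 3.8.3]{Ransford}, which means that the value of a subharmonic function at an endpoint is its upper limit along the arc. So $g_*=0$ on all of $E$. By Dini's theorem, $\delta_l:=\max_Eg_l\to0$.

Given $\beta>0$, choose a trigonometric polynomial $f$ with $|s-f|\le\beta/2$ on $E$, and then $l$ with $4\delta_l[f]\le\beta$. By \eqref{err} and Proposition \ref{moments} with $E'=E_l$,
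\[
2|\Err|\le\beta n+\Big|\int f\,d(\sigma-\nu)\Big|\le2\beta n+\big(3+2\kappa(E_l)+\eta(E)+\log M\big)[f].
\]
The last term does not depend on the network.

\medskip

\noindent{\bf (ii)} Take $E'=E$ in Proposition \ref{moments}, so that $\delta=0$. We have
\[
\eta(E)=\kappa(E)+\int\log s\,d\omega_0^E\le\kappa(E)+\log M.
\]
Replace $s$ by $f$ in \eqref{err}, integrate its absolutely convergent Fourier series term by term, and apply \eqref{momentbound}. This gives \eqref{explicit}. \quad$\blacksquare$

\subsection{Proof of Corollary \ref{design}}

\noindent{\bf (i)} By \eqref{upm}, $0\le u_-\le u_*/2$, and $u_-$ tends to $u/2$ at each point of a gap. Hence $\sup_\D u_-=u_*/2$, and the upper estimate follows from Theorem \ref{law}. For the lower estimate, take a controllable network whose eigenvalues consist of $\lfloor N/2\rfloor$ copies of a pair $\lambda,\bar\lambda$, together with $0$ if $N$ is odd. The symmetry of $s$ gives $u_-(\bar\lambda)=u_-(\lambda)$, so $\FC\ge(N-1)u_-(\lambda)-|\Err|$. The bounds on $\Err$ do not depend on $\lambda$, so we can take the supremum over $\lambda$. If there is a gap, then $\Sph\setminus E$ is connected and $u>0$ on it by the minimum principle, so $u_*>0$.

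\medskip

\noindent{\bf (ii)} Since $m(E)>0$, we have $u_-<u_*/2$ on $\D$. The upper limit of $u_-$ at $z\in\T$ is zero if $z$ is interior to $E$ and is at most $u(z)/2$ otherwise. It is thus less than $u_*/2$ when $z\notin\Lambda$. By compactness, there is $t\in(0,u_*/2)$ such that $u_-\le u_*/2-t$ outside the given neighborhood. If $L$ controllable eigenvalues lie outside it, then
\[
\FC\le Nu_*/2-t(L+N-n)+o(N).
\]
This forces $L+N-n=o(N)$.

\medskip

\noindent{\bf (iii)} The functions $u_\pm$ are bounded and harmonic on $\D$. They extend continuously to the closed disc except possibly at the finitely many band edges, which have no mass under a rotation invariant measure. Their means over every circle centered at the origin with radius at most one equal $u_\pm(0)=(u(0)\pm1)/2$. Weak convergence gives $n^{-1}\sum_ju_\pm(\lambda_j)\to u_\pm(0)$, and Theorem \ref{law}{\bf (i)} finishes the proof. \quad$\blacksquare$

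\subsection{Computations for Section \ref{examples}}\label{computations}

\paragraph{Autoregressive inputs.} Here $s=(1-\phi^2)/|1-\phi z|^2$. Put $Q:=(1-\phi z)q$ and $Q^\sharp(z):=z^{n+1}Q(1/z)$. Let $\alpha$ be the coefficient of $z^{n+1}$ in $Q$, so that $\alpha^2=\phi^2\Delta^2$. Since $1/Q$ is holomorphic on the closed disc, the inner product
\[
\langle z^k/q,Q/q\rangle_\mu=(1-\phi^2)\int\frac{z^k}{Q}\,dm
\]
equals $1-\phi^2$ for $k=0$ and zero for $k\ge1$. In the same way, $\langle z^k/q,Q^\sharp/q\rangle_\mu=0$ for $0\le k\le n$. The function
\[
r=\frac{Q-\alpha Q^\sharp}{(1-\alpha^2)q}
\]
has a numerator of degree at most $n$, equals one at the origin, and is orthogonal to $zV$. It is therefore the residual of the projection of $1$ onto $zV$. As $r-1/q\in zV$,
\[
1-c_{-1}=\langle1/q,r\rangle_\mu=\frac{1-\phi^2}{1-\phi^2\Delta^2}.
\]
For $k\ge1$, the variable $Z_k-\phi^{k-1}Z_1$ is uncorrelated with $\mathbf{X}_0$. Hence $c_{-k}=\phi^{2k-2}c_{-1}$ and $\FC=c_{-1}/(1-\phi^2)$. Together with \eqref{identity}, this proves \eqref{ar}.

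\paragraph{The low-pass input.} Take the branch of $\sqrt{1+w^2}$ on $\mathbb{C}\setminus E$ that equals one at the origin. It is asymptotic to $-w$ at infinity. The function
\[
F(w):=\frac{1+w^2-(1-w)\sqrt{1+w^2}}{2w}
\]
is bounded and holomorphic on $\Sph\setminus E$, with $F(0)=1/2$. On both sides of $E$ its real part is $\cos\theta$, because the square root term contributes a purely imaginary number. Thus $u=\pi\,{\rm Re}\,F$. In the gap, with $t=-\cos\theta$, this gives $u=\pi(\sqrt{t^2+t}-t)$, which increases with $t$. The values of $u(0)$ and $u_*$ follow.

The equilibrium density of the half circle is $\varrho_E=\sqrt{1+1/\cos\theta}$. In the variable $y=\sqrt2\sin(\theta/2)$, the measure $\omega_0^E$ is the arcsine law on $[-1,1]$, and
\[
\frac{\varrho_E}{s}=\frac{\sqrt2\,(1-y^2/2)^{1/2}}{\pi(1-y^2)^{3/2}}.
\]
For $0\le x\le1$, the arcsine mean of $\log(1-xy^2)$ is $2\log\big((1+\sqrt{1-x})/2\big)$. Hence $\kappa(E)=\log\big(4(1+\sqrt2)/\pi\big)<1.13$. With $M=\pi$, $f=\pi\cos\theta$, and $[f]=\pi$, the right-hand side of \eqref{explicit} is less than $14$. \quad$\blacksquare$

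\begin{thebibliography}{99}

\bibitem{BGO} G. Ballarin, L. Grigoryeva, and J.-P. Ortega. Memory of recurrent networks: Do we compute it right? {\it Journal of Machine Learning Research} 25 (2024), 1--38.

\bibitem{Bottcher} A. B\"ottcher. Borodin--Okounkov and Szeg\H{o} for Toeplitz operators on model spaces. arXiv:1307.0329, 2013.

\bibitem{ELY1} B. Eichinger, M. Luki\'c, and G. Young. Orthogonal rational functions with real poles, root asymptotics, and GMP matrices. arXiv:2008.11884, 2020.

\bibitem{ELY2} B. Eichinger, M. Luki\'c, and G. Young. Asymptotics of Chebyshev rational functions with respect to subsets of the real line. arXiv:2101.01744, 2021.

\bibitem{GMR} S. R. Garcia, J. Mashreghi, and W. T. Ross. {\it Introduction to Model Spaces and their Operators}. Cambridge University Press, 2016.

\bibitem{GGO} L. Gonon, L. Grigoryeva, and J.-P. Ortega. Memory and forecasting capacities of nonlinear recurrent networks. {\it Physica D} 414 (2020), 132721. arXiv:2004.11234.

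\bibitem{Goudarzi} A. Goudarzi, S. Marzen, P. Banda, G. Feldman, C. Teuscher, and D. Stefanovic. Memory and information processing in recurrent neural networks. arXiv:1604.06929, 2016.

\bibitem{Hermans} M. Hermans and B. Schrauwen. Memory in linear recurrent neural networks in continuous time. {\it Neural Networks} 23 (2010), 341--355.

\bibitem{Jaeger} H. Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.

\bibitem{JeonKim} J. Jeon and J. Kim. Rank as a memory dial: structure and limits of low-rank echo state networks. arXiv:2612.05144, 2026.

\bibitem{Marzen} S. Marzen. Difference between memory and prediction in linear recurrent networks. {\it Physical Review E} 96 (2017), 032308. arXiv:1706.09382.

\bibitem{Ransford} T. Ransford. {\it Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Rodan} A. Rodan and P. Ti\v{n}o. Minimum complexity echo state network. {\it IEEE Transactions on Neural Networks} 22 (2011), 131--144.

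\bibitem{Rosenblatt} M. Rosenblatt. Some purely deterministic processes. {\it Journal of Mathematics and Mechanics} 6 (1957), 801--810.

\bibitem{Sarason} D. Sarason. Algebraic properties of truncated Toeplitz operators. {\it Operators and Matrices} 1 (2007), 491--526.

\bibitem{Simon} B. Simon. Weak convergence of CD kernels and applications. {\it Duke Mathematical Journal} 146 (2009), 305--330.

\bibitem{StahlTotik} H. Stahl and V. Totik. {\it General Orthogonal Polynomials}. Cambridge University Press, 1992.

\bibitem{Widom} H. Widom. Extremal polynomials associated with a system of curves in the complex plane. {\it Advances in Mathematics} 3 (1969), 127--232.

\end{thebibliography}

\end{document}
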